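# Norm convergence of projection methods for convex sets in general position in separable Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infinite products of projections onto closed convex sets may fail to converge in norm, even when the sets are subspaces. We show that this failure requires an exceptional position of the sets, whatever their shapes. Let $C_1,\dots,C_m$ be closed convex subsets of a separable Hilbert space which contain the origin. For all tuples of orthogonal operators $(U_1,\dots,U_m)$ outside a set which is σ-porous in the operator norm, every infinite product of the projections onto the sets $U_iC_i$, and of their convex combinations, converges in norm at every point. For a measurable family of closed convex sets containing the origin, the expected-projection method converges in norm outside a meager set of rotations (in the mean square metric). This set is σ-porous if the measure has at most finitely many atoms. For uniformly bounded sets moved by rigid motions, we obtain a porosity theorem for expected projections and, in the finite case, for periodic products, which also covers inconsistent problems.

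**Mathematics Subject Classification (2020):** 46N10, 47H09, 47J25, 54E52, 90C25.

**Keywords:** Convex feasibility problem, expected projection, general position, Hilbert space, infinite product, porous set, stochastic feasibility problem.

## 1. Introduction and background

A stochastic convex feasibility problem asks for a point which belongs to almost every member of a measurable family of closed convex sets. The standard methods compose or average the projections onto these sets. We study the norm convergence of such methods when the shapes of the sets are arbitrary and fixed, and only their position is generic.

Our starting point is the paper of Barshad, Reich and Zaslavski [2] on families of nonexpansive mappings with values in a bounded closed convex set. They proved that, outside σ-porous sets, the averaged operators have uniformly convergent powers and weakly ergodic infinite products. Their proofs perturb the mappings into strict contractions. Such perturbations leave the class of projections, so the typical behavior of projection methods is a separate question.

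For projections, norm convergence can fail. Alternating projections onto two intersecting closed convex sets converge weakly [8], but Hundal [13] showed that they need not converge in norm. The same failure occurs for averaged projections [6], and therefore for the expected-projection method studied by Butnariu and Flåm [9]. Unrestricted products of projections onto finitely many closed subspaces converge weakly by the theorem of Amemiya and Ando [1]. Norm convergence was disproved by Paszkiewicz [16] for five subspaces and by Kopecká and Müller [14] for three; see also [15].

The closest earlier generic results are those of Bauschke and Borwein [4] and of Reich and Zaslavski [17]. They show that a typical tuple of intersecting closed convex sets is boundedly linearly regular, and in [17] the exceptional set is porous. There the sets vary in the Hausdorff metric, so they may be thickened until their intersection has an interior point. These results give no information about sets of prescribed shape, such as subspaces or cones with empty interior. Thimm [19] keeps finitely many subspaces fixed and takes a typical order of the projections. Results on general position in finite dimensions can be found in [7] and [11].

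We do not deform the sets. For finite consistent families we obtain norm convergence for all orders and all starting points at once, with no assumption of compactness, smoothness or nonempty interior. The main step is a general position lemma for convex sets. It can be regarded as a convex counterpart of the density of the one-sided invertible operators in Hilbert space (see [12]).

We now fix our terminology. Let $(Y,\rho)$ be a complete pseudo-metric space with open balls $B_\rho(y,r)$. As in [2], a set $E\subset Y$ is *porous* if there are $\alpha\in(0,1)$ and $r_0>0$ such that every ball of radius $r\le r_0$ contains a ball of radius $\alpha r$ which misses $E$. Countable unions of porous sets are *σ-porous*. They are meager, and so their complements are dense.

Let $H$ be a Hilbert space with closed unit ball $\mathbb B$. The projection $P_D$ onto a nonempty closed convex set $D$ satisfies
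$$
\langle x-P_Dx,z-P_Dx\rangle\le0,\qquad \|P_Dx-z\|^2\le\|x-z\|^2-d(x,D)^2\quad(z\in D).\tag{1.1}
$$
For a finite family $\{D_i\}$ of such sets, put $\Delta(x):=\max_i d(x,D_i)$. If all the sets contain the origin, we call the family

- *transversal* if there is $\varepsilon>0$ such that $\bigcap_i\big((D_i\cap\mathbb B)+v_i\big)\neq\emptyset$ whenever $\|v_i\|\le\varepsilon$ for all $i$;
- *isolating* if $\Delta(x_n)\to0$ implies $x_n\to0$.

Let $(\Omega,\mathcal A,\mu)$ be a probability space. A family $\{D_\omega\}_{\omega\in\Omega}$ of nonempty closed convex sets is *measurable* if $\omega\mapsto P_{D_\omega}x$ is measurable for each $x$. It is *consistent* if it has an *almost common point*, that is, a point which lies in almost every $D_\omega$. When $d(0,D_\omega)$ is square integrable, we define the *expected-projection operator* and the mean square distance by
$$
\widetilde Tx:=\int_\Omega P_{D_\omega}x\,d\mu,\qquad \Phi(x):=\int_\Omega d(x,D_\omega)^2\,d\mu .
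$$
For each $x\in H$ and each almost common point $z$,
$$
\Phi(\widetilde Tx)\le\Phi(x),\qquad \|\widetilde Tx-z\|^2\le\|x-z\|^2-\Phi(x).\tag{1.2}
$$
The first inequality holds because $\widetilde Tx$ minimizes $y\mapsto\int\|y-P_{D_\omega}x\|^2d\mu$. The second follows from (1.1) and Jensen's inequality.

We use three spaces of positions. Let $\mathcal O$ be the group of all orthogonal operators on $H$, which we call *rotations* for short. The space $\mathcal O^m$ carries the metric $\max_i\|U_i-V_i\|$. The space $\mathcal O_\Omega$ consists of the mappings $U:\Omega\to\mathcal O$ such that $\omega\mapsto U_\omega x$ is measurable for each $x$, with
$$
\rho(U,V):=\Big(\int_\Omega\|U_\omega-V_\omega\|^2d\mu\Big)^{1/2}.
$$
Finally, the space of *rigid motions* is $\mathcal R_\Omega:=\mathcal O_\Omega\times L^2(\Omega;H)$, with
$$
\rho\big((U,v),(U',v')\big):=\rho(U,U')+\|v-v'\|_2 .
$$
All three spaces are complete.

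The theorems are stated in Section 2. Section 3 contains six lemmata, from which the theorems are deduced in Section 4.

Throughout the paper, $H\neq\{0\}$ is real and separable.

## 2. Statements of the main results

A *weight vector* is a vector $w\in[0,1]^m$ with $\sum_iw_i\le1$. Given sets $D_1,\dots,D_m$, we put
$$
Q_wx:=x+\sum_{i=1}^mw_i(P_{D_i}x-x).
$$
In the first three theorems the sets are rotated about a common point, so the problem stays consistent.

**Theorem 2.1.** *Let $C_1,\dots,C_m\subset H$ be closed convex sets containing the origin. There is a set $\mathcal F\subset\mathcal O^m$ with a σ-porous complement such that, for each $U\in\mathcal F$, the sets $D_i:=U_iC_i$ have the following properties.*

(a) *Every nonempty subfamily of $\{D_i\}_{i=1}^m$ is transversal or isolating.*

(b) *For each $x\in H$ and each sequence $\{w_n\}$ of weight vectors, the sequence $\{Q_{w_n}\cdots Q_{w_1}x\}$ converges in norm. Its limit belongs to $D_i$ whenever $\sum_nw_{n,i}=\infty$. In particular,*
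$$
\lim_{n\to\infty}P_{D_{s(n)}}\cdots P_{D_{s(1)}}x
$$
*exists in norm for each $x\in H$ and each mapping $s:\{1,2,\dots\}\to\{1,\dots,m\}$.*

The counterexamples in [13]–[16] consist of cones. The next theorem shows that arbitrarily small rotations destroy them in a stable way.

**Theorem 2.2.** *If $C_1,\dots,C_m$ are closed convex cones (for instance, closed subspaces), then the set $\mathcal F$ in Theorem 2.1 can be chosen to be open and dense. Moreover, for each $U\in\mathcal F$, each finite product $T$ of the projections $P_{D_i}$ and each $x\in H$, the sequence $\{T^nx\}$ converges at a linear rate.*

We turn to stochastic feasibility problems.

**Theorem 2.3.** *Let $\{C_\omega\}_{\omega\in\Omega}$ be a measurable family of closed convex sets containing the origin, and let $\widetilde T_U$ be the expected-projection operator of $\{U_\omega C_\omega\}$. There is a residual set $\mathcal F\subset\mathcal O_\Omega$ such that, for each $U\in\mathcal F$ and each $x\in H$, the sequence $\{\widetilde T_U^nx\}$ converges in norm to an almost common point of $\{U_\omega C_\omega\}$. If $\mu$ has at most finitely many atoms, then $\mathcal F$ can be chosen to have a σ-porous complement.*

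The last theorem does not assume consistency.

**Theorem 2.4.** *Let $\{C_\omega\}_{\omega\in\Omega}$ be a measurable family of nonempty closed convex subsets of a ball $R\mathbb B$. There is a set $\mathcal F\subset\mathcal R_\Omega$ with a σ-porous complement such that, for each $(U,v)\in\mathcal F$, the powers of the expected-projection operator $T$ of the sets $D_\omega:=U_\omega C_\omega+v_\omega$ converge in norm, uniformly on $H$. More precisely:*

(a) *if the family is consistent, then $\{T^nx\}$ converges at a linear rate to an almost common point;*

(b) *if it is inconsistent, then $T$ has a unique fixed point, which is the limit of $\{T^nx\}$ for all $x$.*

*If $\Omega$ is finite and each of its points has positive measure, then $\mathcal F$ can be chosen so that the same conclusions also hold for every finite product $T$ of the projections $P_{D_\omega}$. Consistency then refers to the sets which occur in the product.*

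## 3. Auxiliary results

We begin with a standard criterion for σ-porosity.

**Lemma 3.1.** *Let $E\subset Y$. Suppose that for each $y\in E$ there are $c,C>0$ such that, for all sufficiently small $t>0$, some $y_t\in Y$ satisfies $\rho(y,y_t)\le Ct$ and $B_\rho(y_t,ct)\cap E=\emptyset$. Then $E$ is σ-porous.*

*Proof.* Let $E_n$ consist of those $y\in E$ for which every ball $B_\rho(y,r)$ with $r\le1/n$ contains a ball of radius $r/n$ missing $E$. By assumption, $E=\bigcup_nE_n$. Let $y\in Y$ and $r\le1/n$. Either $B_\rho(y,r/2)$ misses $E_n$, or it contains a point $y'\in E_n$. In the latter case $B_\rho(y',r/2)\subset B_\rho(y,r)$ contains a ball of radius $r/(2n)$ missing $E$. Thus $E_n$ is porous. □

It is also immediate from the definition that if $E\subset Y_1$ is σ-porous, then $E\times Y_2$ is σ-porous in $Y_1\times Y_2$ for any pseudo-metric which is Lipschitz equivalent to the maximum pseudo-metric. This allows us to pass from subfamilies to the whole family.

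The next lemma is well known; see [4] and [18]. We include the proof because we use its argument again.

**Lemma 3.2.** *Let $\{D_i\}$ be a finite family of closed convex sets with intersection $D\ne\emptyset$.*

(a) *If the family is transversal, then there is $\kappa$ such that $d(x,D)\le\kappa(1+\|x\|)\Delta(x)$ for all $x$.*

(b) *Suppose that $d(x,D)\le\kappa\Delta(x)$ for all $x$, where $\kappa\ge1$. Let $T$ be a product of $N$ of the projections $P_{D_i}$, in which each of them occurs. Then $\{T^nx\}$ converges to a point of $D$, with error at most $2(1-N^{-1}\kappa^{-2})^{n/2}d(x,D)$.*

*Proof.* (a) Assume that $\delta:=\Delta(x)>0$ and put $\xi_i:=x-P_{D_i}x$. By transversality, there is $z$ with $z+\varepsilon\xi_i/\delta\in D_i\cap\mathbb B$ for all $i$. For $\lambda:=\delta/(\varepsilon+\delta)$ we have
$$
(1-\lambda)x+\lambda z=(1-\lambda)(x-\xi_i)+\lambda(z+\varepsilon\xi_i/\delta)\in D_i\tag{3.1}
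$$
for all $i$. Hence $d(x,D)\le\lambda\|x-z\|\le\varepsilon^{-1}\delta(\|x\|+1+\varepsilon)$.

(b) The $N$ steps leading from $x$ to $Tx$ visit all the sets, so their total length is at least $\Delta(x)$. By (1.1) and the Cauchy–Schwarz inequality, $d(Tx,D)^2\le d(x,D)^2-\Delta(x)^2/N$. It remains to note that $\|T^{n+j}x-T^nx\|\le2d(T^nx,D)$ for all $j$. □

We come to the general position lemma. Let $D_1,\dots,D_m$, $m\ge2$, be closed convex sets containing the origin. In the Hilbert space $H^m$, consider the subspace $G:=\{f:\sum_if_i=0\}$. Define
$$
h_i(y):=\sup\{\langle y,x\rangle:x\in D_i\cap\mathbb B\},\qquad h(f):=\sum_ih_i(f_i),
$$
$$
\tau:=\inf\{h(f):f\in G,\ \|f\|=1\},\qquad \iota_r:=\inf\{\Delta(x):\|x\|=r\}\quad(0<r\le1).
$$
The function $h$ is nonnegative, sublinear and Lipschitz. Put $K:=\prod_i(D_i\cap\mathbb B)$.

If $\tau>0$, then the family is transversal. Indeed, on $G$ the function $h$ is the support function of the weakly compact convex set $P_GK$. This set therefore contains the ball of radius $\tau$ in $G$. If $v\in H^m$ and $\|v\|\le\tau$, there is $q\in K$ with $P_G(q+v)=0$, which means that all the points $q_i+v_i$ coincide.

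If $\iota_{1/n}>0$ for all $n$, then the family is isolating. Indeed, $\Delta$ is convex and $\Delta(0)=0$, so $\Delta(x)\ge\iota_r$ whenever $\|x\|\ge r$.

If each $D_i$ is moved by a rotation within distance $t$ of the identity, then $h(f)$ changes by at most $mt\|f\|$ and $\Delta(x)$ by at most $t\|x\|$. In particular, $\tau$ and $\iota_r$ are Lipschitz functions of the rotations.

**Lemma 3.3.** *Let $0<r\le1$. There is $c>0$ such that, for each sufficiently small $t>0$, there are skew-adjoint operators $S_1,\dots,S_m$ of norm at most one for which the family $\{e^{tS_i}D_i\}$ satisfies $\max\{\tau,\iota_r\}\ge ct$.*

*Proof.* We mark the quantities belonging to $\{e^{tS_i}D_i\}$ by a superscript $t$. The operators $S_i$ may depend on $t$, but the constants implied by $O(\cdot)$ will not. The operators $e^{\pm tS_i}$ are orthogonal and satisfy
$$
\|e^{\pm tS_i}-\mathrm{Id}\|\le t,\qquad\|e^{\pm tS_i}-\mathrm{Id}\mp tS_i\|\le t^2 .
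$$

If $x,y\in\mathbb B$, then $P_{D_i}x\in D_i\cap\mathbb B$, and so
$$
\langle y,x\rangle\le h_i(y)+d(x,D_i).\tag{3.2}
$$
Let $x\in\mathbb B$ and let $f\in G$ with $\|f\|\le1$. The numbers $\langle f_i,x\rangle$ add up to zero, so the modulus of each is at most the sum of their positive parts. Hence
$$
|\langle f_i,x\rangle|\le h(f)+m\Delta(x).\tag{3.3}
$$
Put $b(f,x):=\sum_i\langle f_i,S_ix\rangle$. Applying (3.2) to the pairs $(e^{-tS_i}f_i,x)$ and $(f_i,e^{-tS_i}x)$, respectively, and summing over $i$, we obtain
$$
h^t(f)\ge t\,b(f,x)-m\Delta(x)-mt^2,\tag{3.4}
$$
$$
m\Delta^t(x)\ge-t\,b(f,x)-h(f)-mt^2.\tag{3.5}
$$
We distinguish three cases.

*Case 1: there is a weakly null sequence of unit vectors $f^n\in G$ with $h(f^n)\to0$.*

Since $h$ is Lipschitz, we may pass to a subsequence and apply the Gram–Schmidt process to make $\{f^n\}$ orthonormal. Given $t$, we pass to a further subsequence with $\sum_nh(f^n)\le t^2$.

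Let $J:\ell_2\to G$ be the isometry $Ja:=\sum_na_nf^n$, with components $J_i:\ell_2\to H$. If $a$ has nonnegative coordinates and $\|a\|\le1$, then $h(Ja)\le t^2$. Using coordinates in an orthonormal basis of $H$, define an isometry $W:H\to\ell_2$ by
$$
Wx:=2^{-1/2}(x_1,-x_1,x_2,-x_2,\dots),
$$
and set $S_i:=\frac12(W^*J_i^*-J_iW)$.

Suppose that $\|x\|=r$ and $\Delta^t(x)\le t$. Then $\Delta(x)\le2t$. By (3.3), $|\langle a,J_i^*x\rangle|\le t^2+2mt$ for all nonnegative $a$ with $\|a\|\le1$. Splitting an arbitrary $a$ into its positive and negative parts, we get $\|J_i^*x\|=O(t)$.

Now let $a$ be the positive part of $Wx$ and put $f:=Ja$. Then $\langle a,Wx\rangle=r^2/2$, and therefore
$$
-2b(f,x)=\langle Ja,JWx\rangle-\sum_i\langle f_i,W^*J_i^*x\rangle\ge r^2/2-O(t).
$$
By (3.5), $m\Delta^t(x)\ge tr^2/4-O(t^2)$. Thus $\iota_r^t\ge tr^2/(8m)$ for small $t$.

From now on we assume that Case 1 does not occur. Put
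$$
Z:=\{f\in G:h(f)=0\},\qquad M:=Z\cap(-Z),\qquad D:=\bigcap_iD_i,\qquad X:=\overline{\operatorname{span}}\,D .
$$
Since $h$ is weakly lower semicontinuous, we have the following property:

$(*)$ every sequence of unit vectors $f^n\in G$ with $h(f^n)\to0$ has a subsequence which converges weakly to a point of $Z\setminus\{0\}$.

In particular, the closed subspace $M$ has a finite dimension $k$.

*Case 2: $\dim X\le k$, and $d(x_n,X)\to0$ for every sequence $\{x_n\}\subset\mathbb B$ with $\Delta(x_n)\to0$.*

Let $V:H\to M$ be a linear operator which is isometric on $X$ and vanishes on $X^\perp$. Denote its components by $V_i$ and set $S_i:=\frac12(V_i^*-V_i)$.

Suppose that $\|x\|=r$ and $\Delta^t(x)\le t$. Then $\Delta(x)\le2t$, so $\|P_Xx\|\ge r/2$ provided that $t$ is small enough, independently of $x$. Put $f:=Vx$. We have $h(f)=0$, and (3.3) shows that each $f_i$ is orthogonal to $D\cap\mathbb B$, hence to $X$. Since $V_i^*x\in X$,
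$$
-2b(f,x)=\|Vx\|^2\ge r^2/4 .
$$
By (3.5), $\iota_r^t\ge tr^2/(16m)$ for small $t$.

*Case 3: neither of the previous cases occurs.*

We first claim that there is $\beta>0$ such that, for each $t>0$, there are $x_0,\dots,x_k\in\mathbb B$ with
$$
\Delta(x_j)\le t^2,\qquad\Big\|\sum_{j=0}^ka_jx_j\Big\|\ge\beta\|a\|\quad(a\in\mathbb R^{k+1}).\tag{3.6}
$$
If $\dim X>k$, we take linearly independent points of $D\cap\mathbb B$. Otherwise there are $\beta>0$ and $\{y_n\}\subset\mathbb B$ with $\Delta(y_n)\to0$ and $d(y_n,X)\ge2\beta$. All weak cluster points of $\{y_n\}$ lie in $D$, so $y_n-P_Xy_n\to0$ weakly. We can therefore choose $k+1$ terms, arbitrarily far out, whose components in $X^\perp$ have arbitrarily small mutual inner products. This proves the claim.

Next we construct $w^0,\dots,w^k\in G$ such that
$$
\max_j\langle f,w^j\rangle>0\quad\text{for all }f\in Z\setminus\{0\}.\tag{3.7}
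$$
Let $\{q^n\}$ be dense in $K$ and put $w:=-\sum_n2^{-n}P_Gq^n$. For $f\in Z$ we have $\langle f,w\rangle\ge0$, and equality forces $f\perp K$, that is, $f\in M$. Choose a basis $e^1,\dots,e^k$ of $M$, put $e^0:=-\sum_{j\ge1}e^j$, and set $w^j:=w+e^j$.

Suppose that $f\in Z$ and $\langle f,w^j\rangle\le0$ for all $j$. These numbers add up to $(k+1)\langle f,w\rangle\ge0$, so all of them vanish, and so does $\langle f,w\rangle$. Thus $f\in M$ and $f\perp M$, whence $f=0$. This proves (3.7).

Multiply all the $w^j$ by one positive number so that $\sum_j\|w^j\|^2\le\beta^2$. By $(*)$ and (3.7), there is $\gamma>0$ such that
$$
f\in G,\ \|f\|=1,\ h(f)\le\gamma\quad\Longrightarrow\quad\max_j\langle f,w^j\rangle\ge\gamma.\tag{3.8}
$$
Given $t$, choose points as in (3.6). Let $V:H\to G$ be the linear operator which sends $x_j$ to $w^j$ and vanishes on $\{x_0,\dots,x_k\}^\perp$. Then $\|V\|\le1$. Set $S_i:=\frac12(V_i-V_i^*)$.

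Let $f\in G$ be a unit vector with $h^t(f)\le t$. Then $h(f)\le(m+1)t$. For small $t$, (3.8) provides an index $j$ with $\langle f,w^j\rangle\ge\gamma$. By (3.3), $\langle f_i,x_l\rangle=O(t)$ for all $i$ and $l$. By (3.6), $V_i^*x_j$ is a linear combination of $x_0,\dots,x_k$ with coefficients of modulus at most $1/\beta$. Therefore
$$
2b(f,x_j)=\langle f,w^j\rangle-\sum_i\langle f_i,V_i^*x_j\rangle\ge\gamma-O(t).
$$
Now (3.4) gives $h^t(f)\ge\gamma t/2-O(t^2)$. Hence $\tau^t\ge\min\{1,\gamma/4\}t$ for small $t$. □

For products of projections, the following lemma is due to Bauschke [3]. We adapt the induction on the number of sets, which goes back to [1], to arbitrary weights.

**Lemma 3.4.** *Let $D_1,\dots,D_m$ be closed convex sets containing the origin. For a nonempty $I\subset\{1,\dots,m\}$, put $D_I:=\bigcap_{i\in I}D_i$ and $\Delta_I(x):=\max_{i\in I}d(x,D_i)$. Assume that, for each such $I$ and each bounded sequence $\{y_n\}$, $\Delta_I(y_n)\to0$ implies $d(y_n,D_I)\to0$. Then assertion* (b) *of Theorem 2.1 holds.*

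*Proof.* Each $Q_w$ is nonexpansive, and (1.1) gives
$$
\|Q_wx\|^2\le\|x\|^2-\sum_iw_id(x,D_i)^2.\tag{3.9}
$$
Fix $R>0$. We prove the following claim by induction on the cardinality of $I$. For each $\varepsilon>0$ there is $\delta>0$ such that, if $w_1,\dots,w_N$ are supported in $I$, $\|x_0\|\le R$ and $x_n=Q_{w_n}x_{n-1}$, then
$$
\|x_0\|-\|x_N\|\le\delta\quad\Longrightarrow\quad\|x_0-x_N\|\le\varepsilon.\tag{3.10}
$$
This is trivial for $I=\emptyset$. Let $I\ne\emptyset$, and choose $\varepsilon'\in(0,\varepsilon]$ such that $\|x\|\le R$ and $\Delta_I(x)\le2\varepsilon'$ imply $d(x,D_I)\le\varepsilon/2$. If $\|x_0\|-\|x_N\|\le\delta$, then (3.9) yields
$$
\sum_{n=1}^N\sum_{i\in I}w_{n,i}\,d(x_{n-1},D_i)^2\le2R\delta.\tag{3.11}
$$
Let $p$ be the first index for which $\sum_{n\le p}w_{n,i}\ge1$ for all $i\in I$. If there is no such index, let $p:=N$. In either case, $\sum_{n\le p}w_{n,j}\le2$ for some $j\in I$.

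Let $\{y_n\}$ be the orbit of $x_0$ obtained by replacing all the weights $w_{n,j}$ by zero. By nonexpansiveness, (3.11) and the Cauchy–Schwarz inequality,
$$
\|x_n-y_n\|\le\sum_{l\le p}w_{l,j}\,d(x_{l-1},D_j)\le2\sqrt{R\delta}\qquad(n\le p).
$$
Hence $\|x_0\|-\|y_n\|\le\delta+2\sqrt{R\delta}$. If $\delta$ is small enough, the claim for $I\setminus\{j\}$ shows that $\|x_n-x_0\|\le\varepsilon'$ for all $n\le p$.

If $p=N$, we are done. Otherwise (3.11) provides, for each $i\in I$, an index $n<p$ with $d(x_n,D_i)\le\sqrt{2R\delta}$. For small $\delta$ this gives $\Delta_I(x_0)\le2\varepsilon'$. Since all the operators involved fix $D_I$ pointwise, $\|x_0-x_N\|\le2d(x_0,D_I)\le\varepsilon$. The claim is proved.

The norms along an infinite orbit decrease and therefore converge. By (3.10), the orbit is a Cauchy sequence. By (3.9), $\sum_nw_{n,i}d(x_{n-1},D_i)^2<\infty$, which gives the assertion about its limit. □

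For infinite families we argue directly with the orbits. In the setting of Theorem 2.3, define
$$
\Omega_\eta:=\{\omega\in\Omega:\eta\mathbb B\not\subset C_\omega\}\qquad(\eta>0).
$$
Fix a sequence which is dense in $\eta\mathbb B$. Then $\omega\in\Omega_\eta$ if and only if some term of it lies outside $C_\omega$, so $\Omega_\eta$ is measurable. If $z$ is the first such term, let $f_\omega$ be the unit vector in the direction of $z-P_{C_\omega}z$. The mapping $\omega\mapsto f_\omega$ is measurable, and by (1.1),
$$
\langle f_\omega,y\rangle\le\eta\qquad(y\in C_\omega,\ \omega\in\Omega_\eta).\tag{3.12}
$$

**Lemma 3.5.** *In the setting of Theorem 2.3, let $x\in H$ and $0<a\le b:=\|x\|$. Put*
$$
\ell_x(U):=\lim_{n\to\infty}\|\widetilde T_U^nx\|,\qquad\theta:=\Big(\frac{a^2}{192b^2}\Big)^2,
$$
$$
\mathcal E_{x,a}:=\{U\in\mathcal O_\Omega:a^2\le\ell_x(U)^2<a^2(1+\theta/16)\}.
$$
*Let $U\in\mathcal E_{x,a}$. If $t>0$ is sufficiently small and $\Omega_{a/4}$ has a measurable subset $E$ of measure $t^2$, then there is $U'\in\mathcal O_\Omega$ such that $\rho(U,U')\le2t$ and $B_\rho(U',at/(4b))$ misses $\mathcal E_{x,a}$.*

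*Proof.* For $V\in\mathcal O_\Omega$, put $x_n:=\widetilde T_U^nx$ and $y_n:=\widetilde T_V^nx$. Both orbits lie in $b\mathbb B$. We first show that
$$
\|x_n-y_n\|^2\le4b^2\rho(U,V)\sqrt n.\tag{3.13}
$$
Fix $n$ and $\omega$, and let $p:=P_{U_\omega C_\omega}x_n$ and $q:=P_{V_\omega C_\omega}y_n$. Each of these points is within distance $b\|U_\omega-V_\omega\|$ of the other set. By (1.1),
$$
\langle(x_n-p)-(y_n-q),p-q\rangle\ge-b\|U_\omega-V_\omega\|\big(\|x_n-p\|+\|y_n-q\|\big).
$$
Consequently,
$$
\|p-q\|^2\le\|x_n-y_n\|^2+2b\|U_\omega-V_\omega\|\big(\|x_n-p\|+\|y_n-q\|\big).
$$
Integrating, we obtain
$$
\|x_{n+1}-y_{n+1}\|^2\le\|x_n-y_n\|^2+2b\rho(U,V)\big(\Phi_U(x_n)^{1/2}+\Phi_V(y_n)^{1/2}\big).
$$
By (1.2), both $\sum_n\Phi_U(x_n)$ and $\sum_n\Phi_V(y_n)$ are at most $b^2$. Summation gives (3.13).

Put $N:=\lfloor\theta/t^2\rfloor$ and $u:=x_N/\|x_N\|$. For $\omega\in E$, let $U'_\omega$ be the reflection in $(f_\omega-u)^\perp$, or the identity if $f_\omega=u$. Thus $U'_\omega f_\omega=u$. Outside $E$, let $U'_\omega:=U_\omega$. Then $\rho(U,U')\le2t$.

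Suppose that $\rho(V,U')<at/(4b)$. Then $\rho(U,V)\le3t$, and (3.13) gives $\|x_N-y_N\|\le a/4$. Hence $\langle u,y_N\rangle\ge3a/4$. By (3.12), $d(y_N,U'_\omega C_\omega)\ge a/2$ on $E$. It follows that
$$
\Phi_V(y_N)^{1/2}\ge\Phi_{U'}(y_N)^{1/2}-b\rho(V,U')\ge at/4 .
$$
Choose $n_0$, independent of $t$, with $\|x_{n_0}\|^2<a^2(1+\theta/16)$. For small $t$ we have $N>n_0$, and the two inequalities in (1.2) yield
$$
\ell_x(V)^2\le\|y_{n_0}\|^2-(N-n_0)\Phi_V(y_N)\le\|y_{n_0}\|^2-(N-n_0)a^2t^2/16 .
$$
By (3.13), as $t\to0$ the right-hand side tends to $\|x_{n_0}\|^2-\theta a^2/16<a^2$, uniformly in $V$. Thus $V\notin\mathcal E_{x,a}$ for small $t$. □

Our last lemma concerns the setting of Theorem 2.4. We treat its two kinds of operators together. For $g=(U,v)\in\mathcal R_\Omega$, let $T_g$ be one of the following.

(i) $T_g$ is the expected-projection operator. We put $(\Sigma,\nu):=(\Omega,\mu)$, $s(\sigma):=\sigma$ and $Ap:=p-\mathbb Ep$, where $\mathbb E$ denotes the mean.

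(ii) $\Omega$ is finite, its points have positive measure, and $T_g=P_{D_{s(N)}}\cdots P_{D_{s(1)}}$ for a fixed surjection $s:\{1,\dots,N\}\to\Omega$. We let $\nu$ be the uniform probability on $\Sigma:=\{1,\dots,N\}$ and put $(Ap)_n:=p_n-p_{n-1}$, with indices taken modulo $N$.

In both cases $A$ is a bounded operator on $\mathcal H:=L^2(\Sigma;H)$. It vanishes on the constants, $\mathbb EA=0$, and for some $\alpha>0$,
$$
\langle Ap,p\rangle\ge\alpha\|p-\mathbb Ep\|^2.\tag{3.14}
$$
In case (ii) this follows from the identity $\langle Ap,p\rangle=\frac12\|Ap\|^2$. Objects indexed by $\Omega$ are regarded as indexed by $\Sigma$ through $s$.

Call $(p,\xi)\in\mathcal H^2$ a *normal pair* for $g$ if $p_\sigma=P_{D_{s(\sigma)}}(p_\sigma+\xi_\sigma)$ almost everywhere. Call it a *$\delta$-solution* if, in addition, $\|\xi+Ap\|\le\delta$. Let $K_\delta(g)$ be the set of first components of $\delta$-solutions.

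Each $x\in H$ generates a $\|x-T_gx\|$-solution. In case (i), take $p_\omega:=P_{D_\omega}x$ and $\xi_\omega:=x-p_\omega$; then $T_gx=\mathbb Ep$. In case (ii), take the successive projections $p_1,\dots,p_N$ of $x$, with $\xi_1:=x-p_1$ and $\xi_n:=p_{n-1}-p_n$ for $n\ge2$; then $T_gx=p_N$.

The idea of the next proof is that a rotation acts on an inconsistent problem like a linear perturbation in a variational principle (compare [10]).

**Lemma 3.6.** *Let $k$ be a positive integer, and let $\mathcal E_k$ be the set of those $g\in\mathcal R_\Omega$ for which $\{D_\omega\}$ is inconsistent and $\operatorname{diam}K_\delta(g)>1/k$ for all $\delta>0$. Then $\mathcal E_k$ is σ-porous.*

*Proof.* Fix $g=(U,v)\in\mathcal E_k$. The mapping $T_g$ is nonexpansive and has bounded range, so it has a fixed point by the Browder–Göhde–Kirk theorem (see [5]). This point generates a $0$-solution $(\bar p,\bar\xi)$, and $\mathbb E\bar\xi=0$. Put
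$$
z_p:=\mathbb E(p-\bar p),\qquad r:=\lim_{\delta\downarrow0}\ \sup\{\|z_p\|:p\in K_\delta(g)\}.
$$

*Step 1: approximate solutions of nearby problems.* Let $g'=(U',v')$ satisfy $\rho(g,g')\le(2+\|v\|_2)t$. All estimates below are for $t\to0$. They are uniform in $g'$ and in the approximate solutions considered, which stay in a bounded subset of $\mathcal H^2$.

The correspondence $Uy+v\leftrightarrow U'y+v'$, where $y_\sigma\in C_{s(\sigma)}$, sends each selection $p$ of the sets of $g$ to a selection $p'$ of the sets of $g'$. Its inverse sends $q$ to a selection which we denote by $q^\circ$. Since $C_\omega\subset R\mathbb B$, it moves elements of $\mathcal H$ by at most $L\rho(g,g')$, where $L$ does not depend on $g$ or $g'$.

If $(p,\xi)$ and $(q,\zeta)$ are normal pairs for $g$ and $g'$, respectively, then $\langle\xi,q^\circ-p\rangle\le0$ and $\langle\zeta,p'-q\rangle\le0$ by (1.1). Hence
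$$
\langle\xi-\zeta,q-p\rangle\le\langle\xi,q-q^\circ\rangle-\langle\zeta,p'-p\rangle.\tag{3.15}
$$
Let $(q,\zeta)$ be a $t^2$-solution for $g'$. Taking $(p,\xi)=(\bar p,\bar\xi)$ in (3.15), we get $\langle A(q-\bar p),q-\bar p\rangle=O(t)$. By (3.14),
$$
q=\bar p+z_q+O(\sqrt t),\qquad\zeta=\bar\xi+O(\sqrt t).\tag{3.16}
$$
Since $\langle\bar\xi_\sigma,q^\circ_\sigma-\bar p_\sigma\rangle\le0$ almost everywhere, the positive part of $\sigma\mapsto\langle\bar\xi_\sigma,z_q\rangle$ has integral $O(\sqrt t)$. This function has mean zero, so
$$
\int_\Sigma|\langle\bar\xi_\sigma,z_q\rangle|\,d\nu=O(\sqrt t).\tag{3.17}
$$
Next, apply (3.15) to the normal pair $p_\sigma:=P_{D_{s(\sigma)}}(q_\sigma+\zeta_\sigma)$, $\xi:=q+\zeta-p$. It gives $\|q-p\|^2=O(t)$. Thus $(p,\xi)$ is an $O(\sqrt t)$-solution for $g$, and
$$
\|z_q\|\le r+o(1).\tag{3.18}
$$
These estimates apply in particular when $g'=g$.

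*Step 2: the rotation.* In case (i), put $b_\omega:=\bar\xi_\omega$. In case (ii), put
$$
b_\omega:=\frac1{N\mu(\{\omega\})}\sum_{s(n)=\omega}\bar\xi_n .
$$
We claim that $\gamma:=\int\|b_\omega\|\,d\mu>0$. Otherwise, with $y_\omega:=P_{D_\omega}0$, we would have
$$
0\le\langle\bar\xi,\bar p-y\rangle=\langle\bar\xi,\bar p\rangle=-\langle A\bar p,\bar p\rangle .
$$
By (3.14), $\bar p$ would be constant, and the family would be consistent.

Given $t$, choose a $t^2$-solution $(p,\xi)$ for $g$ with $\|z_p\|\ge r-t$, and a unit vector $u$ with $\langle u,z_p\rangle=\|z_p\|$. Let $n_\omega:=b_\omega/\|b_\omega\|$, with $n_\omega:=0$ when $b_\omega=0$. Define skew-adjoint operators of norm at most one by
$$
S_\omega y:=\tfrac12\big(\langle u,y\rangle n_\omega-\langle n_\omega,y\rangle u\big).
$$
For each $y\in H$ we have $\langle\bar\xi,Sy\rangle=\int\langle b_\omega,S_\omega y\rangle\,d\mu$, and therefore
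$$
\big|2\langle\bar\xi,Sy\rangle-\gamma\langle u,y\rangle\big|\le\int_\Omega|\langle b_\omega,y\rangle|\,d\mu\le\int_\Sigma|\langle\bar\xi_\sigma,y\rangle|\,d\nu.\tag{3.19}
$$
Put $g_t:=(e^{tS}U,e^{tS}v)$. Then $\rho(g,g_t)\le(1+\|v\|_2)t$.

*Step 3: a ball which misses $\mathcal E_k$.* Let $0<c\le1$, let $\rho(g',g_t)<ct$, and let $(q,\zeta)$ be a $t^2$-solution for $g'$. Step 1 applies. Moreover, both $\|p'-p-tSp\|$ and $\|q-q^\circ-tSq\|$ are at most $Lct+O(t^2)$.

By (3.14), the left-hand side of (3.15) is at least $-O(t^2)$. Dividing (3.15) by $t$, we find that
$$
\langle\zeta,Sp\rangle-\langle\xi,Sq\rangle\le Lc(\|\xi\|+\|\zeta\|)+O(t).
$$
We apply (3.16) to both solutions and obtain
$$
\langle\bar\xi,S(z_p-z_q)\rangle\le2Lc\|\bar\xi\|+O(\sqrt t).
$$
Together with (3.17) and (3.19), this gives
$$
\langle u,z_q\rangle\ge r-4Lc\|\bar\xi\|/\gamma-o(1).
$$
In view of (3.18),
$$
\|z_q-ru\|^2\le8rLc\|\bar\xi\|/\gamma+o(1).
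$$
Fix $c$ so that $8rLc\|\bar\xi\|/\gamma<(2k)^{-2}$. By (3.16), for all small $t$ the set $K_{t^2}(g')$ lies within distance $1/(2k)$ of $\bar p+ru$. Hence $B_\rho(g_t,ct)$ misses $\mathcal E_k$, and Lemma 3.1 applies. □

## 4. Proofs of the main results

*Proof of Theorem 2.1.* For a set $I\subset\{1,\dots,m\}$ with at least two elements and a positive integer $n$, let $\varphi_{I,n}(U)$ be the value of $\max\{\tau,\iota_{1/n}\}$ for the family $\{U_iC_i\}_{i\in I}$. This function is $m$-Lipschitz on $\mathcal O^m$. Denote its zero set by $\mathcal E_{I,n}$.

Let $U\in\mathcal E_{I,n}$. By Lemma 3.3, there is $c>0$ such that, for all small $t$, some $U^t$ within distance $t$ of $U$ satisfies $\varphi_{I,n}(U^t)\ge ct$. The open ball of radius $ct/m$ about $U^t$ misses $\mathcal E_{I,n}$. By Lemma 3.1, $\mathcal E_{I,n}$ is σ-porous. Set
$$
\mathcal F:=\mathcal O^m\setminus\bigcup_{I,n}\mathcal E_{I,n}.
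$$
Let $U\in\mathcal F$. For each $I$ as above, either $\tau>0$, or $\iota_{1/n}>0$ for all $n$. Since a family with one member is transversal, (a) follows.

A transversal subfamily satisfies the assumption of Lemma 3.4 by Lemma 3.2(a), and an isolating one satisfies it by definition. Lemma 3.4 now gives (b). □

*Proof of Theorem 2.2.* For cones we have $\iota_r=r\iota_1$, so the closed set $\mathcal E_{I,n}$ does not depend on $n$. The set $\mathcal F$ constructed above is therefore open. It is dense because its complement is meager.

Let $U\in\mathcal F$ and let $I$ be the set of indices which occur in $T$. If $\iota_1>0$ for this subfamily, then $d(x,D_I)\le\|x\|\le\Delta_I(x)/\iota_1$. Otherwise the subfamily is transversal. Then Lemma 3.2(a) gives $d(x,D_I)\le2\kappa\Delta_I(x)$ on the unit sphere, and hence everywhere by homogeneity. In both cases Lemma 3.2(b) applies. □

*Proof of Theorem 2.3.* A measurable set either has subsets of arbitrarily small positive measure or is, up to a null set, a finite (possibly empty) union of atoms. We consider two cases accordingly.

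Assume first that every $\Omega_\eta$ has subsets of arbitrarily small positive measure. By Lemma 3.5, every neighborhood of a point of $\mathcal E_{x,a}$ contains a ball which misses $\mathcal E_{x,a}$. Thus $\mathcal E_{x,a}$ is nowhere dense.

If $\mu$ has at most finitely many atoms, then $\Omega_{a/4}$ contains a nonatomic set of positive measure. It therefore has subsets of every sufficiently small measure. By Lemmata 3.5 and 3.1, $\mathcal E_{x,a}$ is then σ-porous.

Let $\mathcal F$ be the complement of the union of the sets $\mathcal E_{x,a}$, where $x$ runs through a countable dense subset of $H\setminus\{0\}$ and $a$ through the rationals in $(0,\|x\|]$. If $\ell_x(U)>0$, then $U\in\mathcal E_{x,a}$ for every rational $a\le\ell_x(U)$ close enough to $\ell_x(U)$. Hence, for $U\in\mathcal F$, we have $\widetilde T_U^nx\to0$ for a dense set of points $x$. By nonexpansiveness, this holds for all $x\in H$.

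Assume now that, for some $\eta>0$, the set $\Omega_\eta$ is up to a null set the union of disjoint atoms $E_1,\dots,E_m$. By separability, $C_\omega$ and $U_\omega$ are almost everywhere constant on each $E_i$, with values $C_i$ and $U_i$, say. Let $\mathcal F$ consist of those $U$ for which $(U_1,\dots,U_m)$ belongs to the set provided by Theorem 2.1. Its complement is σ-porous by the observation following Lemma 3.1. If $m=0$, we take $\mathcal F:=\mathcal O_\Omega$, and $Q_w$ below is the identity.

Let $U\in\mathcal F$, $x_n:=\widetilde T_U^nx$ and $w:=(\mu(E_1),\dots,\mu(E_m))$. Then $x_{n+1}=Q_wx_n+e_n$, where
$$
\|e_n\|\le\int_{\Omega\setminus\Omega_\eta}d(x_n,U_\omega C_\omega)\,d\mu .
$$
If a closed convex set $D$ contains $\eta\mathbb B$, then (1.1) gives $\langle y-P_Dy,P_Dy\rangle\ge\eta\,d(y,D)$, and so $\|P_Dy\|^2\le\|y\|^2-2\eta\,d(y,D)$. It follows that
$$
\|x_{n+1}\|^2\le\|x_n\|^2-2\eta\|e_n\|.
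$$
Thus $\sum_n\|e_n\|<\infty$. For all $n$ and $j$,
$$
\|x_{n+j}-Q_w^jx_n\|\le\sum_{l\ge n}\|e_l\|,
$$
and $\{Q_w^jx_n\}_{j=1}^\infty$ converges by Theorem 2.1. Hence $\{x_n\}$ is a Cauchy sequence. By (1.2), $\Phi_U(x_n)\to0$, so its limit is an almost common point. □

*Proof of Theorem 2.4.* There are only countably many finite products, and a product which omits some of the sets can be treated within the corresponding subfamily. It is therefore enough to consider one operator $T_g$ of type (i) or (ii).

For $U\in\mathcal O_\Omega$, let $\Gamma_U$ be the set of $v\in L^2(\Omega;H)$ for which $\{U_\omega C_\omega+v_\omega\}$ is consistent. It consists of the differences $z-y$, where $z\in H$ and $y$ is a measurable selection of $\{U_\omega C_\omega\}$. These selections form a weakly compact convex set, so $\Gamma_U$ is closed and convex. Since $C_\omega\subset R\mathbb B$, the function $(U,v)\mapsto d(v,\Gamma_U)$ is Lipschitz.

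Let $\mathcal E_0$ be the set of pairs $(U,v)$ for which $v$ is a boundary point of $\Gamma_U$. Given such a pair and $t>0$, choose $v'\notin\Gamma_U$ with $\|v'-v\|_2<t$, and let $v''$ be its projection onto $\Gamma_U$. Then
$$
v_t:=v''+t\,\frac{v'-v''}{\|v'-v''\|_2}
$$
satisfies $\|v_t-v\|_2\le2t$ and $d(v_t,\Gamma_U)=t$. Thus a ball about $(U,v_t)$ of radius proportional to $t$ misses $\mathcal E_0$. By Lemma 3.1, $\mathcal E_0$ is σ-porous. Set
$$
\mathcal F:=\mathcal R_\Omega\setminus\bigcup_{k=0}^\infty\mathcal E_k ,
$$
where the sets $\mathcal E_k$, $k\ge1$, are those of Lemma 3.6. Let $g=(U,v)\in\mathcal F$.

Suppose that the family is consistent, and let $D$ be the set of its almost common points. Then $\Gamma_U$ contains a closed ball of some radius $\varepsilon>0$ about $v$. Let $x\in H$, put $\xi_\omega:=x-P_{D_\omega}x$, and assume that $\delta:=\|\xi\|_2=\Phi(x)^{1/2}>0$. Since $v-\varepsilon\xi/\delta\in\Gamma_U$, there is $z\in H$ with $z+\varepsilon\xi_\omega/\delta\in D_\omega$ almost everywhere. As $\operatorname{diam}D_\omega\le2R$, we have $\|x-z\|\le2R+\delta+\varepsilon$. The identity (3.1) now gives
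$$
d(x,D)\le\frac{\delta}{\varepsilon+\delta}\|x-z\|\le\kappa\,\Phi(x)^{1/2},\qquad\kappa:=1+2R/\varepsilon .
$$
In case (i), (1.2) yields $d(T_gx,D)^2\le(1-\kappa^{-2})d(x,D)^2$, and linear convergence follows as in Lemma 3.2(b). In case (ii), that lemma applies directly because $\Phi^{1/2}\le\Delta$. The convergence is uniform on $H$ because $T_g(H)$ is bounded. This proves (a).

Suppose that the family is inconsistent. Since $g\notin\mathcal E_k$ for all $k\ge1$, we have $\operatorname{diam}K_\delta(g)\to0$ as $\delta\to0$. The mapping $T_g$ is a mean or a finite composition of firmly nonexpansive mappings, so it is averaged (see [5]). That is, for some $\lambda>0$ and all $x,y\in H$,
$$
\|T_gx-T_gy\|^2\le\|x-y\|^2-\lambda\|(x-T_gx)-(y-T_gy)\|^2 .
$$
Let $\bar x$ be a fixed point of $T_g$. We take $y=\bar x$, sum along an orbit, and use the fact that the step lengths are nonincreasing. This gives
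$$
\|T_g^nx-T_g^{n+1}x\|\le\delta_n:=(\lambda n)^{-1/2}\operatorname{diam}T_g(H)\qquad(x\in H,\ n\ge1).
$$
The elements $p$ and $\bar p$ generated by $T_g^nx$ and $\bar x$ both belong to $K_{\delta_n}(g)$. The difference $T_g^{n+1}x-\bar x$ equals $\mathbb E(p-\bar p)$ in case (i) and $p_N-\bar p_N$ in case (ii). Hence $T_g^nx\to\bar x$ uniformly on $H$, and $\bar x$ is the only fixed point. This proves (b). □

**Remark 4.1.** We conclude with some comments on the scope of the results.

- The exceptional set in Theorem 2.1 can be nonempty, as the examples in [13] and [14] show.
- Translations alone do not suffice in Theorem 2.4(b). For two parallel segments in the plane, there is a nonempty open set of translations for which the problem is inconsistent and the expected-projection operator has a segment of fixed points.
- We do not know whether the exceptional set in Theorem 2.3 is σ-porous when $\mu$ has infinitely many atoms. Nonperiodic products in the inconsistent case and nonseparable spaces are not covered by our theorems.
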